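# A short proof of the convergence rate of the inexact Levenberg–Marquardt method under a Hölderian local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Fan estimated the convergence rate of the inexact Levenberg–Marquardt method under a Hölderian local error bound of order $\gamma$ and Hölderian continuity of order $v$ of the Jacobian, for iterates that stay near a solution and approach the solution set. We give a short proof of their theorem in the same setting, without partitioned singular value decompositions or matrix perturbation theory. One of their hypotheses and one term of their formula turn out to be unnecessary. When $\gamma(1+v)>1$, the same argument shows that the rate for $\gamma=1$ is valid, for both of their choices of the parameter.

*Key words and phrases.* Nonlinear equations, inexact Levenberg–Marquardt method, Hölderian local error bound, convergence rate.

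## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0\tag{1}$$

has a nonempty solution set $X^*$. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the inexact Levenberg–Marquardt (LM) method for (1) is

$$x_{k+1}=x_k+d_k,\qquad (J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k+p_k.\tag{2}$$

Here $\lambda_k>0$ is the LM parameter and $p_k$ is the residual left by the linear solver. Two usual choices, with $\alpha,\theta>0$ and $\|\cdot\|$ the 2-norm, are

$$\lambda_k=\|F_k\|^\alpha,\qquad \|p_k\|\le\|F_k\|^{\alpha+\theta},\tag{3}$$

$$\lambda_k=\|J_k^TF_k\|^\alpha,\qquad \|p_k\|\le\|J_k^TF_k\|^{\alpha+\theta}.\tag{4}$$

Facchinei and Kanzow [4] analysed the inexact method under a nonsingularity condition. For the exact method, Yamashita and Fukushima [13] replaced nonsingularity by a local error bound, and Fan and Yuan [7] enlarged the range of $\alpha$ by means of the singular value decomposition (SVD). Rates for the inexact method under the local error bound were obtained in [3, 5, 6, 9]. The following condition contains that bound as the case $\gamma=1$. We write $N(x^*,b)$ for the closed ball of radius $b$ about $x^*$.

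**Definition 1.1.** A *Hölderian local error bound of order* $\gamma\in(0,1]$ holds on $N(x^*,b)$, where $x^*\in X^*$, if for some $c>0$

$$\operatorname{dist}(x,X^*)\le c^{-1}\|F(x)\|^\gamma\qquad\text{for all }x\in N(x^*,b).\tag{5}$$

Assume (5), let $J$ be Hölderian continuous of order $v$, and let the iterates stay near $x^*$ and approach $X^*$. For the choice (3) with $0<\alpha<2\gamma(1+v)$, the main theorem of Wang and Fan [12, Theorem 2.4] bounds $\operatorname{dist}(x_{k+1},X^*)$ by a constant times a power of $\operatorname{dist}(x_k,X^*)$. We prove this bound with the exponent

$$r(\gamma,v,\alpha,\theta)=\gamma\min\Big\{1+\alpha,\ \alpha+\theta,\ 1+v,\ (1+v)\theta,\ (1+v)\Big(1+v-\frac{\alpha}{2\gamma}\Big)\Big\}.\tag{6}$$

The minimum in [12] has the further entry $\max\{\alpha+\theta-\frac{\alpha}{2\gamma},\ \alpha+\theta+v-\frac{\alpha}{\gamma}\}$, which is assumed there to be positive. Omitting it can only strengthen the result.

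The proof in [12] partitions the SVDs of the Jacobians at $x_k$ and at a nearest solution, compares them by a perturbation theorem, and estimates $F_k+J_kd_k$ block by block. Its inequality (30) also uses, without proof, a uniform lower bound for the nonzero singular values at those solutions. The solutions near $x^*$ need not admit such a bound. For instance, $F(x)=(x_1x_2,0)^T$ satisfies the assumptions at the origin with $\gamma=\frac12$ and $v=1$, while $J(t,0)$ has the singular value $|t|$.

There are analyses that avoid the SVD, but they do not reach (6). For the exact method, Ahookhosh, Aragón Artacho, Fleming and Vuong [1, Propositions 3 and 4] obtain $\gamma(1+\frac\alpha2)$ or $\frac{\gamma(1+\alpha)}{2-\gamma}$ in place of $\gamma(1+\alpha)$. For a different inexactness rule, Symoens, Rahimi and Ahookhosh [11, Proposition 1] obtain an exponent of at most $\gamma(1+\frac\alpha2)$.

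Our proof has two steps. Equation (2) shows directly that $J_{k+1}^TF_{k+1}$ is small. The inequality

$$\operatorname{dist}(x,X^*)\le C\big(\|J(x)^TF(x)\|+\operatorname{dist}(x,X^*)^{\gamma(1+v)}\big),$$

which we prove near $x^*$ from the two Hölderian conditions alone, then gives the rate.

The first step uses known ideas. We bound $d_k$ as in [11, Lemmas 1 and 2], and $J_{k+1}^TF_{k+1}$ as in [1, Proposition 4]; see also Fischer [8]. The second step is the contribution of this note. Its closest precedent known to us is [1, Proposition 1], which tests (5) along the kernel of the Jacobian to show that an *isolated* solution is nonsingular if $\gamma(1+v)>1$. We use that test, together with a second one along a singular vector, and allow nonisolated solutions. Two other results are related. For $\gamma=1$, Behling and Iusem [2] proved that the rank of $J$ is locally constant on $X^*$. For $C^2$ functions, Rebjock and Boumal [10] derived a gradient error bound from quadratic growth. No result from these papers is assumed below.

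Section 2 proves the main theorem, which concerns the choice (3). Section 3 deduces the result for the choice (4) from the same two lemmas, and Section 4 contains closing remarks.

## 2. Convergence rate with $\lambda_k=\|F_k\|^\alpha$

The hypotheses are those of [12].

**Assumption 2.1.** There are $x^*\in X^*$ and $0<b<1$ such that, on $N(x^*,b)$,

(a) the bound (5) holds with order $\gamma\in(0,1]$;

(b) $J$ is Hölderian continuous of order $v\in(0,1]$.

Put

$$\rho(x)=\operatorname{dist}(x,X^*),\qquad g(x)=J(x)^TF(x),\qquad q=\gamma(1+v),$$

and let $\bar x$ denote a point of $X^*$ nearest to $x$. Fix $L>0$ such that

$$\|J(x)\|\le L,\qquad \|J(y)-J(x)\|\le L\|y-x\|^v\qquad\text{for }x,y\in N(x^*,b).\tag{7}$$

Integration along the segment from $x$ to $y$ gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+v}\qquad\text{for }x,y\in N(x^*,b).\tag{8}$$

If $y\in N(x^*,b/4)$, then $\rho(y)\le b/4<1$ and $\bar y\in N(x^*,b/2)$, so

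$$\|F(y)\|\le L\rho(y).\tag{9}$$

For such $y$ and any $x\in N(x^*,b)$, we obtain from (7)–(9) that

$$\|g(y)-g(x)-J(x)^TJ(x)(y-x)\|\le L^2\|y-x\|^v\big(\rho(y)+\|y-x\|\big),\tag{10}$$

because the vector on the left equals $(J(y)-J(x))^TF(y)+J(x)^T\big(F(y)-F(x)-J(x)(y-x)\big)$.

As in [12], we consider throughout an infinite sequence generated by (2), with $\lambda_k>0$, that lies in $N(x^*,b/4)$ and satisfies $\delta_k:=\rho(x_k)\to0$. Under (3) or (4), we then have $0<\delta_k<1$. Constants in $O(\cdot)$ do not depend on $k$.

**Lemma 2.2.** *Let Assumption 2.1 hold. Suppose that $\alpha,\theta>0$, $0<\beta<2(1+v)$, and*

$$\lambda_k^{-1}=O(\delta_k^{-\beta}),\qquad \lambda_k=O(\delta_k^\alpha),\qquad \|p_k\|/\lambda_k=O(\delta_k^\theta).\tag{11}$$

*Then, with $m=\min\{1,\theta,1+v-\beta/2\}$,*

$$\delta_{k+1}=O(\delta_k^m),\qquad \|g(x_{k+1})\|=O\big(\delta_k^{\alpha+m}+\delta_k^{(1+v)m}\big).\tag{12}$$

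*Proof.* Let $H=J_k^TJ_k+\lambda_kI$. Diagonalizing $J_k^TJ_k$ shows that $H^{-1}J_k^TJ_k$, $H^{-1}J_k^T$ and $H^{-1}$ have norms at most $1$, $\lambda_k^{-1/2}$ and $\lambda_k^{-1}$, respectively. By (8), $F_k=J_k(x_k-\bar x_k)+w$ with $\|w\|\le L\delta_k^{1+v}$. Since $d_k=H^{-1}(p_k-J_k^TF_k)$,

$$\|d_k\|\le\delta_k+L\delta_k^{1+v}\lambda_k^{-1/2}+\|p_k\|/\lambda_k=O(\delta_k^m).$$

Hence $\delta_{k+1}\le\delta_k+\|d_k\|=O(\delta_k^m)$.

Next, (2) says that $g(x_k)+J_k^TJ_kd_k=p_k-\lambda_kd_k$. So (10) gives

$$\|g(x_{k+1})\|\le\|p_k\|+\lambda_k\|d_k\|+L^2\|d_k\|^v(\delta_{k+1}+\|d_k\|)=O\big(\delta_k^{\alpha+m}+\delta_k^{(1+v)m}\big).\qquad\square$$

The second lemma concerns $F$ only.

**Lemma 2.3.** *Under Assumption 2.1, there is $C>0$ such that*

$$\rho(x)\le C\big(\|g(x)\|+\rho(x)^q\big)\qquad\text{for all }x\in N(x^*,b/4).\tag{13}$$

*Proof.* If $q\le1$, take $C=1$, since $\rho(x)<1$. Let $q>1$, and put $z=\bar x\in N(x^*,b/2)$ and $A=J(z)$. By (5) and (8),

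$$\rho(z+u)\le c^{-1}\big(\|Au\|+L\|u\|^{1+v}\big)^\gamma\qquad\text{for }\|u\|\le b/2.\tag{14}$$

We first bound the nonzero singular values of $A$ from below. Let $A^TAh=\sigma^2h$ with $\|h\|=1$ and $\sigma>0$, so that $\|Ah\|=\sigma$. Define $s>0$ by $\sigma=8Ls^v$.

Suppose that $s\le b/4$, and let $z+w$ be a solution nearest to $z+sh$. Since $z$ is also a solution, $\|w\|\le2s$, and (8) gives $\|Aw\|\le L(2s)^{1+v}\le\sigma s/2$. Thus $h^Tw=\sigma^{-2}(Ah)^TAw\le s/2$, and by (14),

$$\frac s2\le h^T(sh-w)\le\|sh-w\|=\rho(z+sh)\le c^{-1}(9L)^\gamma s^q.$$

So either $s>b/4$ or $s^{q-1}\ge\frac c2(9L)^{-\gamma}$. As $q>1$, it follows that $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$ independent of $x$.

Now write $x-z=e_0+e_1$ with $e_0\in\ker A$ and $e_1\perp\ker A$. Since $g(z)=0$, (10) gives

$$\sigma_0^2\|e_1\|\le\|A^TA(x-z)\|\le\|g(x)\|+2L^2\rho(x)^{1+v}.$$

Using (14) with $u=e_0$, where $\|e_0\|\le\rho(x)$, we conclude that

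$$\rho(x)\le\|e_1\|+\rho(z+e_0)\le\sigma_0^{-2}\big(\|g(x)\|+2L^2\rho(x)^{1+v}\big)+c^{-1}L^\gamma\rho(x)^q.$$

This proves (13), because $\rho(x)^{1+v}\le\rho(x)^q$. $\square$

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $0<\alpha<2\gamma(1+v)$ and $\theta>0$. If the sequence generated by (2) and (3) lies in $N(x^*,b/4)$ and approaches $X^*$, then there is $\hat c>0$ such that*

$$\operatorname{dist}(x_{k+1},X^*)\le\hat c\,\operatorname{dist}(x_k,X^*)^{r(\gamma,v,\alpha,\theta)}\qquad\text{for all }k,\tag{15}$$

*with $r$ given by (6).*

*Proof.* By (5) and (9), $(c\delta_k)^{1/\gamma}\le\|F_k\|\le L\delta_k$. So (11) holds with $\beta=\alpha/\gamma$, and $m=\min\{1,\theta,1+v-\frac{\alpha}{2\gamma}\}$. Inserting (12) into (13) at $x=x_{k+1}$ gives

$$\delta_{k+1}=O\big(\delta_k^{\alpha+m}+\delta_k^{qm}\big).$$

It remains to check that $r=\min\{\gamma(1+\alpha),\gamma(\alpha+\theta),qm\}$ satisfies

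$$r\le\min\{\alpha+m,\ qm\}.\tag{16}$$

This is clear if $m=1$ or $m=\theta$. Otherwise $m=1+v-\frac{\alpha}{2\gamma}<1$, so $\alpha>2\gamma v$ and $r\le qm\le m+\gamma v\le m+\alpha$. $\square$

Setting $\gamma=v=1$ recovers the known rate in the Lipschitz case (cf. [6] and [12, Corollary 1]).

**Corollary 1.** *In the setting of Theorem 2.4 with $\gamma=v=1$ and $0<\alpha<4$, the estimate (15) holds with the exponent $\min\{1+\alpha,\ \alpha+\theta,\ 2,\ 2\theta,\ 4-\alpha\}$.*

## 3. Convergence rate with $\lambda_k=\|J_k^TF_k\|^\alpha$

For the choice (4), Wang and Fan assume $v>\frac2\gamma-2$, which means $q>2-\gamma$. We need only $q>1$. In that case the last term of (13) can be absorbed by the left-hand side.

**Lemma 3.1.** *Let Assumption 2.1 hold with $\gamma(1+v)>1$, and let $C$ be as in Lemma 2.3. There is $\varepsilon>0$ such that every $x\in N(x^*,b/4)$ with $\rho(x)\le\varepsilon$ satisfies*

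$$\frac{\rho(x)}{2C}\le\|g(x)\|\le L\|F(x)\|\le L^2\rho(x).\tag{17}$$

*In particular, a local error bound of order $1$ holds near $x^*$.*

*Proof.* Choose $\varepsilon$ with $C\varepsilon^{q-1}\le\frac12$. The first inequality follows from (13), and the others from (7) and (9). $\square$

The condition $q>1$ cannot be relaxed to $q\ge1$ in this lemma. Indeed, $F(t)=|t|^{1+v}$ satisfies Assumption 2.1 at $0$ with $\gamma=1/(1+v)$, but has no local error bound of order $1$ there (cf. [1, Example 2]).

**Theorem 3.2.** *Let Assumption 2.1 hold with $\gamma(1+v)>1$, and let $0<\alpha<2(1+v)$ and $\theta>0$. If the sequence generated by (2), with either (3) or (4), lies in $N(x^*,b/4)$ and approaches $X^*$, then there is $\hat c>0$ such that*

$$\operatorname{dist}(x_{k+1},X^*)\le\hat c\,\operatorname{dist}(x_k,X^*)^{r(1,v,\alpha,\theta)}\qquad\text{for all }k.\tag{18}$$

*Proof.* Finitely many indices affect only the constant, so we may assume that $\delta_k\le\varepsilon$ for all $k$. By (17), both (3) and (4) satisfy (11) with $\beta=\alpha$. With $m=\min\{1,\theta,1+v-\frac\alpha2\}$, (17) and (12) give

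$$\delta_{k+1}\le2C\|g(x_{k+1})\|=O\big(\delta_k^{\alpha+m}+\delta_k^{(1+v)m}\big).$$

Now apply the numerical inequality (16) with $\gamma=1$. $\square$

Theorem 3.2 contains [12, Theorem 3.3]. The hypotheses of that theorem include $q>2-\gamma$ and $\alpha<\frac{2\gamma(1+v)}{2-\gamma}$, which imply $q>1$ and $\alpha<2(1+v)$. Its exponent comes from that of [12, Theorem 2.4] on replacing $\alpha/\gamma$ by $(2-\gamma)\alpha/\gamma$. It is therefore at most $r(\gamma,v,\alpha,\theta)\le\gamma\,r(1,v,\alpha,\theta)$, and (18) is strictly better whenever $\gamma<1$.

**Corollary 2.** *In the setting of Theorem 3.2 with $v=1$, $\gamma>\frac12$ and $0<\alpha<4$, the exponent of Corollary 1 is valid for both (3) and (4). In particular, $\operatorname{dist}(x_k,X^*)$ tends to zero quadratically if $1\le\alpha\le2$ and $\theta\ge1$.*

## 4. Conclusions

Both rate theorems of [12] follow from a direct estimate of $J_{k+1}^TF_{k+1}$ and the inequality (13). The parameters enter only through (11). The proofs therefore apply unchanged if $\lambda_k$ lies between two fixed positive multiples of the value in (3) or (4), and the bound on $\|p_k\|$ carries a constant factor.

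The argument also explains the role of the two orders. If $\gamma(1+v)\le1$, then $r\le m\le1$, and (15) already follows from the bound on the step and the triangle inequality. If $\gamma(1+v)>1$, then Assumption 2.1 implies the ordinary local error bound near $x^*$, and the rate for $\gamma=1$ applies.

## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, 45 (2019), 2771–2806. Statements are numbered as in arXiv:1703.07461.

[2] R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Math. Program.*, 137 (2013), 155–165.

[3] H. Dan, N. Yamashita and M. Fukushima, Convergence properties of the inexact Levenberg–Marquardt method under local error bound conditions, *Optim. Methods Softw.*, 17 (2002), 605–626.

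[4] F. Facchinei and C. Kanzow, A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems, *Math. Program.*, 76 (1997), 493–512.

[5] J. Y. Fan and J. Y. Pan, Inexact Levenberg–Marquardt method for nonlinear equations, *Discrete Contin. Dyn. Syst. Ser. B*, 4 (2004), 1223–1232.

[6] J. Y. Fan and J. Y. Pan, On the convergence rate of the inexact Levenberg–Marquardt method, *J. Ind. Manag. Optim.*, 7 (2011), 199–210.

[7] J. Y. Fan and Y. X. Yuan, On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing*, 74 (2005), 23–39.

[8] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, *Math. Program.*, 94 (2002), 91–124.

[9] A. Fischer, P. K. Shukla and M. Wang, On the inexactness level of robust Levenberg–Marquardt methods, *Optimization*, 59 (2010), 273–287.

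[10] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

[11] B. Symoens, M. Rahimi and M. Ahookhosh, Inexact Levenberg–Marquardt methods under Hölder metric subregularity, arXiv:2507.16461.

[12] H. Y. Wang and J. Y. Fan, Convergence properties of inexact Levenberg–Marquardt method under Hölderian local error bound, *J. Ind. Manag. Optim.*, 17 (2021), 2265–2275.

[13] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, *Computing Suppl.*, 15 (2001), 239–249.
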